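\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\sbp}{\overline{\mathrm{bp}}}
\newcommand{\gr}{\mathrm{Gr}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\lh}{\widehat{\lambda}}

\title{Strong versus Weak Breakdown in Subspace Recovery:\\ The Exact Trade-off and the Optimality of Winsorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimate of a $d$-dimensional principal subspace of $\Rb^p$ breaks down weakly when contamination drives one principal angle to $\pi/2$, and strongly when it drives all of them there. In this paper, we ask how large the two breakdown points can be at the same time. We prove that for every continuous, orthogonally equivariant scatter estimator and every dataset of size $n$, their sum is at most $1+1/n$. More generally, each principal angle has its own breakdown point. For $p\ge d(d+1)$ we determine all asymptotically attainable combinations of these $d$ numbers: they form a polytope defined by the integer partitions of $d+1$. In particular, the largest possible strong breakdown point is $d/(d+1)$, which exceeds one half when $d\ge2$. The upper bounds come from Brouwer's fixed point theorem. Winsorized PCA attains the maximal strong breakdown point exactly, in finite samples, on an open set of datasets. Iterating the winsorization approaches an unimprovable combination of all $d$ breakdown points.
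\end{abstract}

\section{INTRODUCTION}

The breakdown point is the smallest fraction of corrupted observations that can render an estimate useless \citep{DH83}. For location, regression and scatter, equivariance limits it to about one half, and this limit is the benchmark against which robust methods are judged \citep{DG05}.

For principal component analysis (PCA), there is more than one way for an estimate to become useless. \citet{HKJ24} declared breakdown when the largest principal angle between the clean and the contaminated subspace reaches $\pi/2$, so that one direction is lost. In their study of Winsorized PCA (WPCA), \citet{HKJ25} added \emph{strong} breakdown, in which the smallest angle reaches $\pi/2$ and every direction is lost. They found the values $1/n$ and $d/n$ for ordinary PCA. For WPCA they gave lower bounds on both quantities, neither of which can exceed one half.

No benchmark seems to be available for this pair of numbers. \citet{T05} pointed out that the group argument for the bound one half needs an unbounded metric, and so does not apply even to one principal direction. \citet{DG06} responded with a bound $(k-1)/k$ for groups of order $k$, but with breakdown understood as failure of the estimator to be defined. Other related results concern directions on the sphere \citep{HS92}, exact recovery from noiseless inliers \citep{ML19}, and the largest angle under cellwise contamination \citep{HRR26}. List-decodable subspace recovery tolerates a majority of outliers, but returns several subspaces \citep{RY20,BK21}. None of these says how much of the truth a \emph{single} $d$-dimensional estimate can retain, or whether protection against strong breakdown has a cost in weak breakdown. We answer both questions.

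\textbf{A Trade-off between Weak and Strong Breakdown.}
We attach a breakdown point to each principal angle, and show that these numbers obey a family of linear inequalities at every dataset (Theorem~\ref{thm:limit}). The simplest says that the weak and strong breakdown points sum to at most $1+1/n$. An estimator with the best possible weak breakdown point therefore has essentially no further protection against strong breakdown.

\textbf{All Attainable Breakdown Profiles.}
For $p\ge d(d+1)$, these inequalities are asymptotically the only restrictions (Theorem~\ref{thm:attain} and Corollary~\ref{cor:char}). Every vector satisfying them can be approached at elliptical samples with well separated eigenvalues.

\textbf{Optimality of Winsorized PCA.}
We give the best lower bound for each breakdown point of WPCA in terms of the winsorized eigenvalues (Theorem~\ref{thm:wpca}). It improves the strong breakdown bound of \citet{HKJ25}, and shows that WPCA can reach the universal ceiling $\lceil dn/(d+1)\rceil/n$.

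\textbf{Iterated Winsorization.}
Repeating the winsorization in the estimated metric, with squared radius just below $d+1$, approaches the breakdown point $1-s/(d+1)$ for the $s$th angle, for all $s$ at once (Theorem~\ref{thm:iter}). None of these values can be raised without lowering another.

All proofs are in the supplementary material.

\section{BREAKDOWN PROFILES}\label{sec:setting}

Throughout, $1\le d\le p/2$. The uncontaminated data are $X=[x_1,\dots,x_n]'\in\Rb^{n\times p}$, and $Z=[z_1,\dots,z_n]'$ is a possibly contaminated dataset. For $A$ in the space $\sym(p)$ of symmetric $p\times p$ matrices, $\lambda_j(A)$ is the $j$th largest eigenvalue. A \emph{leading $s$-space} of $A$ is a span of orthonormal eigenvectors belonging to $\lambda_1(A),\dots,\lambda_s(A)$. We write $P_V$ for the orthogonal projection onto $V$. The principal angles between two members $U,V$ of the Grassmannian $\gr(d,p)$ are $\theta_1\le\dots\le\theta_d$. Note that
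\begin{equation}\label{eq:rank}
\theta_s(V,U)=\pi/2\quad\Longleftrightarrow\quad \dim(P_VU)\le s-1 .
\end{equation}

\begin{defn}\label{def:spectral}
A spectral estimator is a continuous map $S:\Rb^{n\times p}\to\sym(p)$ such that $S(ZQ')=QS(Z)Q'$ for every $Q$ in the orthogonal group $O(p)$. Its subspace estimate at $Z$ is a leading $d$-space of $S(Z)$.
\end{defn}

Ordinary PCA is an example. So is WPCA with radius $r$, for which
\[
S^{(r)}(Z)=\frac1n\sum_{i=1}^n z_i^{(r)}z_i^{(r)\prime},\qquad z^{(r)}=\frac{r\,z}{\max(r,\|z\|)} .
\]
The class also contains regularized M-estimators such as the one in Section~\ref{sec:iter}, and it allows a center to be estimated.

We always assume that $S(X)$ has a unique leading $d$-space, denoted by $U$. At contaminated data, all leading $d$-spaces count as possible outputs, since an arbitrarily small rounding error in $S(Z)$ can select any of them.

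\begin{defn}\label{def:profile}
For $s=1,\dots,d$, let
\[
\bp_s=\bp_s(S;X)=\min_{1\le l\le n}\Big\{\frac ln:\ \sup_{Z,V}\theta_s(V,U)=\frac\pi2\Big\}.
\]
Here $Z$ ranges over datasets obtained by replacing $l$ rows of $X$, and $V$ over the leading $d$-spaces of $S(Z)$. We call $(\bp_1,\dots,\bp_d)$ the breakdown profile.
\end{defn}

The value $l=n$ always qualifies, because we may rotate all of $X$. Below the level $\bp_s$, at least $s$ directions survive, and $\bp_1\ge\dots\ge\bp_d$. The two ends of the profile are the strong and weak breakdown points of \citet{HKJ25}:
\[
\sbp=\bp_1,\qquad \bp=\bp_d .
\]

\section{LIMITS OF ROBUSTNESS}\label{sec:limits}

\subsection{Universal Upper Bounds}

Our first theorem makes no distributional or general position assumption on the data.

\begin{thm}\label{thm:limit}
Let $s_1,\dots,s_m\in\{1,\dots,d\}$ satisfy $s_1+\dots+s_m\ge d+1$. Assume that
\begin{equation}\label{eq:dim}
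p\ge md\qquad\text{or}\qquad \sum_{i=1}^m s_i(p-2d+s_i)>d(p-d).
\end{equation}
Then, for every spectral estimator and every $X$,
\begin{equation}\label{eq:main}
\bp_{s_1}+\dots+\bp_{s_m}\le (m-1)\Big(1+\frac1n\Big).
\end{equation}
\end{thm}

Taking $(s_1,s_2)=(1,d)$, or all $s_i=1$, and using that $n\,\bp_s$ is an integer, we obtain the following.

\begin{cor}\label{cor:limit}
For every spectral estimator and every $X$,
\begin{equation}\label{eq:sum}
\bp+\sbp\le 1+\frac1n,\qquad\text{and hence}\qquad \bp\le\frac{\lfloor (n+1)/2\rfloor}{n}.
\end{equation}
If $p\ge d(d+1)$, then
\begin{equation}\label{eq:ceiling}
\sbp\le\frac1n\Big\lceil\frac{dn}{d+1}\Big\rceil .
\end{equation}
For every $p\ge2d$, we have $\sbp\le(1-1/m)(1+1/n)$, where $m=\lfloor d(p-d)/(p-2d+1)\rfloor+1\le d^2+1$.
\end{cor}

The idea is to split the rows into $m$ groups and rotate each group separately. The estimator cannot tell which group is clean, so it owes $s_i$ directions to the $i$th group, and it has only $d$. This count is not yet a proof, because one oblique direction can be nonorthogonal to all the groups at once. The rotations must therefore depend on the output of the estimator, which in turn depends on the rotations. We resolve this circularity with a fixed point theorem. Topology was used earlier by \citet{E13} to study unavoidable singularities of plane fitting.

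The next result shows that equivariance alone gives no useful bound, so the use of continuity is essential.

\begin{prop}\label{prop:disc}
Let $n\ge d$. There is a discontinuous, orthogonally equivariant map $S$ with $\bp\ge(n-d+1)/n$ at every $X$ of rank $d$ in which any $d$ rows are linearly independent.
\end{prop}

\subsection{Attainable Profiles}\label{sec:attain}

Letting $n\to\infty$ in \eqref{eq:main} leads to a polytope.

\begin{defn}
Let $\Bc_d$ be the set of vectors $b$ with $1\ge b_1\ge\dots\ge b_d\ge0$ such that
\[
b_{s_1}+\dots+b_{s_m}\le m-1
\]
for every partition $d+1=s_1+\dots+s_m$ into $m\ge2$ positive integers.
\end{defn}

To describe the data at which these vectors are attained, let $\lh_j=\lambda_j(X'X/n)$. For $J\subset\{1,\dots,n\}$, let $X_J$ consist of the rows indexed by $J$. Given an integer $g\le n$, put
\begin{equation}\label{eq:rho}
\rho_s=\min_{|J|=g}\lambda_s\big(X_J'X_J/g\big).
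\end{equation}
Thus $\rho_s$ measures how far every $g$ observations spread in at least $s$ dimensions.

By an \emph{elliptical sample} we mean i.i.d.\ copies of $\Sigma^{1/2}y$, where $y$ is spherically distributed with identity covariance and $\Pr(y=0)=0$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. If $g$ is a fixed fraction of $n$, then $\rho_s$ is eventually at least a constant multiple of $\lambda_s$ (Lemma~\ref{lem:ell}).

\begin{thm}\label{thm:attain}
For each $\eta\in(0,1)$ there is a $\delta=\delta(d,\eta)>0$ with the following property. Let $b\in\Bc_d$ and $d\le g\le n/d$. There is a spectral estimator, invariant under permutations of the rows, such that at every $X$ with
\begin{equation}\label{eq:sep}
\delta^2g\rho_s\ge 2\big(n\lh_{s+1}+1\big),\qquad s=1,\dots,d,
\end{equation}
the following hold.
\begin{enumerate}
\item[(i)] The estimate $U$ is unique, and the sine of its largest angle to the ordinary PC subspace of $X$ is at most $\eta$.
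\item[(ii)] If fewer than $nb_s-dg$ rows are replaced, then every resulting estimate $V$ satisfies $\sin\theta_s(V,U)\le\eta$.
\end{enumerate}
In particular, $\bp_s\ge b_s-dg/n$ for all $s$.
\end{thm}

Part (ii) shows that the surviving directions can be made accurate, which is more than the absence of breakdown requires. The construction is an existence proof: it searches over exponentially many subsets, and we have not optimized $\delta$. Together with Theorem~\ref{thm:limit}, it gives a complete description.

\begin{cor}\label{cor:char}
Fix $p\ge d(d+1)$, the law of $y$, and numbers $1\ge b_1\ge\dots\ge b_d\ge0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $b\in\Bc_d$.
\item[(ii)] There are spectral estimators $S_n$ and datasets $X_n\in\Rb^{n\times p}$ such that $\liminf_n\bp_s(S_n;X_n)\ge b_s$ for all $s$.
\item[(iii)] For every $\tau\in(0,1)$ there are spectral estimators $S_n$ and a constant $K$ with this property: if $\lambda_s\ge K\lambda_{s+1}$ for $s=1,\dots,d$, then an elliptical sample almost surely satisfies $\liminf_n\bp_s\ge b_s-\tau$ for all $s$.
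\end{enumerate}
\end{cor}

Call $b\in\Bc_d$ \emph{maximal} if no other member of $\Bc_d$ is at least as large in every coordinate.

\begin{prop}\label{prop:max}
A vector $b\in\Bc_d$ is maximal if and only if $b_s+b_{d+1-s}=1$ for all $s$.
\end{prop}

Hence the weak and strong breakdown points sum to exactly one in every maximal profile. For $d=2$ the maximal profiles are $(t,1-t)$ with $1/2\le t\le2/3$. For $d=3$ they are $(t,1/2,1-t)$ with $1/2\le t\le3/4$. For any $d$, they include the constant profile $b_s=1/2$ and the linear profile
\begin{equation}\label{eq:linear}
b_s=1-\frac{s}{d+1}.
\end{equation}
Under \eqref{eq:linear}, a clean fraction above $s/(d+1)$ secures $s$ of the $d$ directions. This is the analogue of the Droop quota in proportional representation \citep{D81}.

\section{OPTIMALITY OF WINSORIZATION}\label{sec:winsor}

\subsection{Breakdown Profile of Winsorized PCA}

Let $\mu_j=\lambda_j(S^{(r)}(X))/r^2$, so that $\sum_j\mu_j\le1$. Define
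\[
\omega_s=\min_{\nu\in\Rb}\ \max\Big\{\sum_{j=s}^{d}(\mu_j-\nu)_+,\ \sum_{j=d+1}^{2d+1-s}(\nu-\mu_j)_+\Big\}.
\]
The first sum is the mass needed to lower $d+1-s$ leading eigenvalues to the level $\nu$. The second is the mass needed to raise as many trailing eigenvalues to that level.

\begin{thm}\label{thm:wpca}
Assume $\mu_d>\mu_{d+1}$. Then WPCA has the following properties.
\begin{enumerate}
\item[(i)] $\bp_s\ge\omega_s$ for every $s$. If all $n\mu_j$ are integers, then some dataset with the same $\mu_j$ has $\bp_s\le\omega_s+d/n$ for every $s$.
\item[(ii)] For all $1\le d_1,d_2\le d$,
\begin{equation}\label{eq:explicit}
\sbp\ge\frac{d_1d_2}{d_1+d_2}\Big(\frac1{d_1}\sum_{j=1}^{d_1}\mu_j-\frac1{d_2}\sum_{j=1}^{d_2}\mu_{d+j}\Big).
\end{equation}
If $p\ge d(d+1)$ and $\mu_1-\mu_{d+1}>1-1/(dn)$, then equality holds in \eqref{eq:ceiling}.
\item[(iii)] $\bp\le\lceil n/(d+1)\rceil/n$ at every $X$.
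\end{enumerate}
\end{thm}

For $s=d$, part (i) recovers the weak breakdown bound $(\mu_d-\mu_{d+1})/2$ of \citet[Theorem 4]{HKJ25}. Their strong breakdown bound is
\[
\max_{d_0\le d}\ \frac1{2d_0}\sum_{j=1}^{d_0}(\mu_j-\mu_{d+j}).
\]
Taking $d_1=d_2=d_0$ in \eqref{eq:explicit} removes the factor $1/d_0$. Taking $d_1=1$ and $d_2=d$ gives $\sbp\ge\frac{d}{d+1}(\mu_1-\mu_{d+1})$, which can exceed one half.

The eigenvalue condition in (ii) holds when all observations lie outside the ball of radius $r$ and close enough in angle to one line. At such data, no spectral estimator has a higher strong breakdown point than WPCA. Part (iii) shows, in contrast, that no radius brings its weak breakdown point near one half when $d\ge2$ and $n$ is large.

As a toy example, let $n=100$, $p=6$ and $d=2$. Put 90 observations at $re_1$ and 10 at $re_2$, where $e_j$ is the $j$th coordinate vector. The earlier bound gives $\sbp\ge0.45$. Here $\omega_1=0.6$, and this is the exact value: moving 30 observations from $re_1$ to each of $re_3$ and $re_4$ causes strong breakdown. Likewise, $\bp=\omega_2=0.05$.

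\subsection{Iterated Winsorization}\label{sec:iter}

In the example, the dominant first eigenvalue helps the strong breakdown point but leaves the second direction poorly protected. This can be repaired by winsorizing to an ellipsoid that follows the current estimate. For $c,\kappa>0$, let $S(Z)$ be the positive definite solution of
\begin{equation}\label{eq:iter}
S=\kappa I_p+\frac1n\sum_{i=1}^n\frac{c}{\max(c,\,z_i'S^{-1}z_i)}\,z_iz_i' .
\end{equation}
Iterating \eqref{eq:iter} from $\kappa I_p$ converges to the solution, and the first step is WPCA with $r^2=c\kappa$.

This is the regularized Huber M-estimator of \citet{OT14}, who proved existence and uniqueness. \citet{TY20} showed that its largest eigenvalue stays bounded when $c<1$. Subspace mass thresholds of the form $s/c$ govern the existence of the regularized Tyler estimator \citep{OT14}, and a similar threshold governs exact recovery by Tyler's estimator \citep{Z16}. We show that $c$ just below $d+1$ controls every principal angle under arbitrary contamination.

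\begin{thm}\label{thm:iter}
Equation \eqref{eq:iter} defines a spectral estimator. Let $d<c<d+1$ and $\eta\in(0,1)$, and put
\[
M=\frac{4(d+1)}{\eta^2(d+1-c)},\qquad T_s=\sum_{j>s}\lh_j,\qquad \varepsilon_s=1-\frac sc-\frac gn-\frac{MT_s}{\rho_s}.
\]
Assume $\rho_d\ge cM\kappa$. If fewer than $n\varepsilon_s$ rows are replaced, then every resulting estimate $V$ satisfies $\sin\theta_s(V,U)\le\eta$. In particular, $\bp_s\ge\varepsilon_s$. Uniqueness of $U$ is automatic if $\varepsilon_d>0$.
\end{thm}

For elliptical samples, take $c$ close to $d+1$, then $g/n$ small, and then $\kappa/\lambda_d$ small. By Lemma~\ref{lem:ell}, the lower bounds come arbitrarily close to the maximal profile \eqref{eq:linear} once $n$ and the ratios $\lambda_s/\sum_{j>s}\lambda_j$ are large enough.

\section{CONCLUSION}

Weak and strong breakdown draw on a common budget. A single subspace can retain part of the truth when outliers form the majority, but only by giving up another part before they do. For continuous spectral estimators in dimension $p\ge d(d+1)$, the polytope $\Bc_d$ describes this exchange completely. WPCA attains the extreme value of the strong breakdown point, and its iterated version approaches a maximal profile.

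Some questions remain. For $2d\le p<d(d+1)$, every profile in $\Bc_d$ is still attainable and \eqref{eq:sum} still holds, but we do not know whether further profiles can be attained. Our upper bounds do not cover discontinuous procedures such as the minimum covariance determinant. Finally, $\Bc_d$ describes what is possible at favorable data, and it would be useful to know the attainable region at a prescribed covariance matrix.

\begin{thebibliography}{99}
\bibitem[Ammar and Martin(1986)]{AM86} Ammar, G. and Martin, C. (1986). The geometry of matrix eigenvalue methods. \emph{Acta Appl. Math.} 5, 239--278.
\bibitem[Bakshi and Kothari(2021)]{BK21} Bakshi, A. and Kothari, P. K. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. \emph{SODA}. arXiv:2002.05139.
\bibitem[Davies and Gather(2005)]{DG05} Davies, P. L. and Gather, U. (2005). Breakdown and groups. \emph{Ann. Statist.} 33, 977--1035.
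\bibitem[Davies and Gather(2006)]{DG06} Davies, P. L. and Gather, U. (2006). Addendum to the discussion of ``Breakdown and groups''. \emph{Ann. Statist.} 34, 1577--1579.
\bibitem[Donoho and Huber(1983)]{DH83} Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\bibitem[Droop(1881)]{D81} Droop, H. R. (1881). On methods of electing representatives. \emph{J. Statist. Soc. London} 44, 141--202.
\bibitem[Ellis(2013)]{E13} Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.
\bibitem[Gomory(1969)]{G69} Gomory, R. E. (1969). Some polyhedra related to combinatorial problems. \emph{Linear Algebra Appl.} 2, 451--558.
\bibitem[Han et~al.(2024)]{HKJ24} Han, S., Kim, K. and Jung, S. (2024). Robust SVD made easy: a fast and reliable algorithm for large-scale data analysis. arXiv:2402.09754.
\bibitem[Han et~al.(2025)]{HKJ25} Han, S., Kim, K. and Jung, S. (2025). Subspace recovery in winsorized PCA: insights into accuracy and robustness. arXiv:2502.16391.
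\bibitem[He and Simpson(1992)]{HS92} He, X. and Simpson, D. G. (1992). Robust direction estimation. \emph{Ann. Statist.} 20, 351--369.
\bibitem[Hubert et~al.(2026)]{HRR26} Hubert, M., Raymaekers, J. and Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.
\bibitem[Maunu and Lerman(2019)]{ML19} Maunu, T. and Lerman, G. (2019). Robust subspace recovery with adversarial outliers. arXiv:1904.03275.
\bibitem[Ollila and Tyler(2014)]{OT14} Ollila, E. and Tyler, D. E. (2014). Regularized M-estimators of scatter matrix. \emph{IEEE Trans. Signal Process.} 62, 6059--6070.
\bibitem[Raghavendra and Yau(2020)]{RY20} Raghavendra, P. and Yau, M. (2020). List decodable subspace recovery. \emph{COLT}. arXiv:2002.03004.
\bibitem[Tyler(2005)]{T05} Tyler, D. E. (2005). Discussion of ``Breakdown and groups''. \emph{Ann. Statist.} 33, 1009--1015.
\bibitem[Tyler and Yi(2020)]{TY20} Tyler, D. E. and Yi, M. (2020). Breakdown points of penalized and hybrid M-estimators of covariance. arXiv:2003.00078.
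\bibitem[Zhang(2016)]{Z16} Zhang, T. (2016). Robust subspace recovery by Tyler's M-estimator. \emph{Inf. Inference} 5, 1--21.
\end{thebibliography}

\clearpage
\appendix
\section{SUPPLEMENTARY MATERIAL}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Technical details in Section~\ref{sec:limits}}

\subsubsection{Reference subspaces and a fixed point lemma}

\begin{lem}\label{lem:W}
Under the assumptions of Theorem~\ref{thm:limit}, there are $W_1,\dots,W_m\in\gr(d,p)$ such that every $V\in\gr(d,p)$ has $\dim(V\cap W_i)\le s_i-1$ for some $i$.
\end{lem}

\begin{proof}
If $p\ge md$, take the $W_i$ mutually orthogonal. Then $\sum_i\dim(V\cap W_i)\le d<\sum_is_i$.

Under the other condition in \eqref{eq:dim}, consider all tuples $(V,L_1,W_1,\dots,L_m,W_m)$ with $\dim L_i=s_i$ and $L_i\subset V\cap W_i$. Choosing $V$, then the $L_i$, then the $W_i$, we see that they form a smooth manifold of dimension
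\[
d(p-d)+\sum_i\big\{s_i(d-s_i)+(d-s_i)(p-d)\big\}=(m+1)d(p-d)-\sum_is_i(p-2d+s_i).
\]
This is less than $md(p-d)=\dim\gr(d,p)^m$. Hence the smooth map sending a tuple to $(W_1,\dots,W_m)$ is not onto. Any point outside its image will do.
\end{proof}

The next lemma is the main step. It uses the subspace iteration $W\mapsto e^{-tA}W$. For fixed $A$, the limit of this iteration is classically determined by the intersections of $W$ with the leading spaces of $A$ \citep{AM86}. Here $A$ varies with $t$ and may have ties, so we argue directly.

\begin{lem}\label{lem:fixed}
Let $\Phi:O(p)^m\to\sym(p)$ be continuous, and let $U,W_1,\dots,W_m\in\gr(d,p)$. There are $Q=(Q_1,\dots,Q_m)\in O(p)^m$ and leading $d$-spaces $V_0,V_1,\dots,V_m$ of $\Phi(Q)$ such that
\[
\dim(P_{V_i}Q_iU)\le\dim(V_0\cap W_i),\qquad i=1,\dots,m.
\]
\end{lem}

\begin{proof}
\emph{Step 1: fixed points.}
Fix orthogonal matrices $R_0,R_1,\dots,R_m$ whose first $d$ columns span $U,W_1,\dots,W_m$, respectively. Let $\mathrm{gs}(\cdot)$ denote Gram--Schmidt orthonormalization of the columns of an invertible matrix. For $t>0$ and $A\in\sym(p)$, set
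\[
\Gamma_i^t(A)=\mathrm{gs}(e^{-tA}R_i)R_0'\in O(p).
\]
This is continuous in $A$, and $\Gamma_i^t(A)U=e^{-tA}W_i$.

The image of $\Phi$ lies in a closed ball of $\sym(p)$. The map $A\mapsto\Phi(\Gamma_1^t(A),\dots,\Gamma_m^t(A))$ sends this ball continuously into itself, so by Brouwer's theorem it has a fixed point $A_t$. Write $Q_i^t=\Gamma_i^t(A_t)$. Along a sequence $t\to\infty$ we have $Q_i^t\to Q_i$ for all $i$, and therefore $A_t\to A:=\Phi(Q)$. Put $U_i=Q_iU$.

\emph{Step 2: leading spaces separated by a gap.}
Suppose $\lambda_j(A)>\lambda_{j+1}(A)$, and let $E$ be the leading $j$-space of $A$. We claim that
\begin{equation}\label{eq:gap}
\dim(P_EU_i)\le\dim(E\cap W_i).
\end{equation}
The leading $j$-space $E_t$ of $A_t$ converges to $E$ because of the gap. Choose a subspace $N\subset U_i$ of dimension $\dim(P_EU_i)$ on which $P_E$ is injective. We may assume $N\ne\{0\}$. Let $N_t=Q_i^tQ_i'N$. Then $N_t\subset Q_i^tU=e^{-tA_t}W_i$ and $N_t\to N$. Hence there is a $c_0>0$ such that $\|P_{E_t}u\|\ge c_0$ for all large $t$ and all unit vectors $u\in N_t$. For $w=e^{tA_t}u$, this gives
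\[
\frac{\|(I_p-P_{E_t})w\|}{\|w\|}\le\frac1{c_0}\exp\big\{-t\big(\lambda_j(A_t)-\lambda_{j+1}(A_t)\big)\big\}\longrightarrow0,
\]
uniformly in $u$. The subspaces $e^{tA_t}N_t$ lie in $W_i$ and have dimension $\dim N$. Any of their limit points in the Grassmannian thus lies in $E\cap W_i$. This proves \eqref{eq:gap}. The inequality also holds trivially for $E=\{0\}$ and $E=\Rb^p$.

\emph{Step 3: ties.}
Let $F$ be the eigenspace of $A$ for $\lambda_d(A)$. Let $E^-$ be the sum of the eigenspaces for larger eigenvalues, and let $E^+=E^-\oplus F$. The leading $d$-spaces of $A$ are exactly the $d$-dimensional spaces between $E^-$ and $E^+$. Let $V_0$ be any of them, and let $k=\dim E^+-d<\dim F$.

Fix $i$, and write $a^\pm=\dim(P_{E^\pm}U_i)$ and $v=\dim(V_0\cap W_i)$. Since $E^-\subset V_0$, and $V_0$ has codimension $k$ in $E^+$, inequality \eqref{eq:gap} yields
\[
a^-\le v,\qquad a^+\le v+k .
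\]
Let $Y=P_{E^+}U_i$. The kernel of $P_{E^-}$ on $Y$ is $Y\cap F$, so $\dim(Y\cap F)=a^+-a^-$. Choose a $k$-dimensional $K\subset F$ with $\dim(K\cap Y)=\min(k,a^+-a^-)$, and let $V_i=E^+\cap K^\perp$. This is a leading $d$-space. The kernel of $P_{V_i}$ on $Y$ is $K\cap Y$, so
\[
\dim(P_{V_i}U_i)=\dim(P_{V_i}Y)=a^+-\min(k,a^+-a^-)=\max(a^+-k,a^-)\le v.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Let $h_s=n-n\,\bp_s+1$. If a dataset agrees with $X$ in at least $h_s$ rows, then each of its estimates $V$ has $\theta_s(V,U)<\pi/2$. Inequality \eqref{eq:main} is equivalent to $\sum_ih_{s_i}\ge n+1$.

Suppose instead that $\sum_ih_{s_i}\le n$. Partition $\{1,\dots,n\}$ into $H_1,\dots,H_m$ with $|H_i|\ge h_{s_i}$. For $Q\in O(p)^m$, let $Z(Q)$ have the rows $z_j=Q_ix_j$ for $j\in H_i$. Apply Lemma~\ref{lem:fixed} to $\Phi(Q)=S(Z(Q))$ and the subspaces of Lemma~\ref{lem:W}. We obtain a $Q$, an index $i$, and a leading $d$-space $V_i$ of $S(Z(Q))$ with
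\[
\dim(P_{V_i}Q_iU)\le s_i-1 .
\]
The dataset $Z(Q)Q_i$ has rows $Q_i'z_j$, so it agrees with $X$ on $H_i$. By equivariance, $Q_i'V_i$ is one of its estimates. By \eqref{eq:rank}, $\theta_{s_i}(Q_i'V_i,U)=\pi/2$, which is a contradiction.
\end{proof}

The proof uses continuity only on datasets with $\|z_j\|=\|x_j\|$ for all $j$. It therefore also covers spherical PCA, the limit of WPCA as $r\to0$, when $X$ has no zero row.

\subsubsection{Proof of Proposition~\ref{prop:disc}}

\begin{proof}
Let $N=\binom nd$ and $d\le q\le p$. Given $L_1,\dots,L_N\in\gr(d,q)$, almost every $V\in\gr(d,q)$ has $\theta_d(V,L_j)<\pi/2$ for all $j$. Thus $\max_V\min_j\cos\theta_d(V,L_j)$ is a positive continuous function on the compact space $\gr(d,q)^N$. It has a lower bound $c_0>0$, which we may take to be common to all $q$.

From each orbit $\{ZQ':Q\in O(p)\}$ of rank at least $d$, select one dataset $Z$. Inside its row space, choose a $d$-dimensional $V(Z)$ such that $\cos\theta_d(V(Z),L)\ge c_0$ for every span $L$ of $d$ independent rows. Put $V(ZQ')=QV(Z)$. This is well defined, because $ZQ'=Z$ forces $Q$ to fix the row space pointwise. Let $S(Z)=P_{V(Z)}$, and let $S(Z)=0$ if the rank is below $d$.

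For $X$ as in the statement, $U$ is the row space of $X$. If $d$ rows of $X$ remain in $Z$, they span $U$, so $\cos\theta_d(V(Z),U)\ge c_0$.
\end{proof}

\subsubsection{Comparison of leading spaces}

For subspaces $E$ and $F$, let $\Delta(E,F)=\|(I_p-P_F)P_E\|$. This is the largest distance from a unit vector of $E$ to $F$. It also equals the maximum of $\|P_Ev\|$ over unit vectors $v\perp F$. It satisfies $\Delta(E,G)\le\Delta(E,F)+\Delta(F,G)$. If $\dim E=\dim F$, it is the sine of the largest principal angle, and so is symmetric.

\begin{lem}\label{lem:compare}
\begin{enumerate}
\item[(a)] Let $0\preceq B\preceq C$ with $\lambda_s(B)>0$. If $F$ is a leading $s$-space of $B$ and $E$ is a leading $t$-space of $C$, where $t<p$, then $\Delta(F,E)^2\le\lambda_{t+1}(C)/\lambda_s(B)$.
\item[(b)] Let $U,V\in\gr(d,p)$ and $\dim F=s$. If $\Delta(F,U)$ and $\Delta(F,V)$ are at most $\zeta<1$, then $\sin\theta_s(V,U)\le2\zeta$.
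\end{enumerate}
\end{lem}

\begin{proof}
(a) For a unit vector $v\perp E$, we have $\lambda_s(B)\|P_Fv\|^2\le v'Bv\le v'Cv\le\lambda_{t+1}(C)$.

(b) The space $\widetilde F=P_UF\subset U$ has dimension $s$, and $\Delta(\widetilde F,F)=\Delta(F,\widetilde F)\le\zeta$. Hence $\Delta(\widetilde F,V)\le2\zeta$. Since $\sin\theta_s$ is the $s$th smallest singular value of $I_p-P_V$ restricted to $U$, the Courant--Fischer theorem gives the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:attain}}

\begin{proof}
Put
\[
\gamma=\frac{\eta^2}{16(d+2)},\qquad\delta=\frac{\gamma^3}4,\qquad\alpha_s=1-b_s,\qquad h_s=\min\{n,\lceil\alpha_sn\rceil+dg\}.
\]
The $\alpha_s$ are nonnegative and nondecreasing. By deleting or decreasing terms, the inequalities defining $\Bc_d$ therefore imply
\begin{equation}\label{eq:cover}
\sum_i\alpha_{s_i}\ge1\qquad\text{whenever}\qquad\sum_is_i\ge d+1 .
\end{equation}

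\emph{Step 1: the estimator.}
For a dataset $Z$, write $C_H=Z_H'Z_H$. For each pair $(s,H)$ with $1\le s\le d$ and $|H|=h_s$, define
\[
a_{s,H}=\min_{J\subset H,\,|J|=g}\lambda_s(C_J),\qquad\beta_{s,H}=\lambda_{s+1}(C_H),\qquad
\phi_{s,H}=\min\Big\{1,\Big(\frac{\delta^2a_{s,H}}{\beta_{s,H}+1}-1\Big)_+\Big\}.
\]
Call the pair \emph{active} if $\phi_{s,H}>0$. In that case $\lambda_s(C_H)\ge a_{s,H}>\beta_{s,H}$, so $C_H$ has a unique leading $s$-space $E_{s,H}$. Let $D_{s,H}=\phi_{s,H}P_{E_{s,H}}$ for active pairs, and $D_{s,H}=0$ otherwise. Each $D_{s,H}$ is continuous in $Z$. Define
\[
G(A)=\max\Big\{0,\ \max_{s,H}\lambda_1(D_{s,H}-A)\Big\},\qquad
S(Z)=\mathop{\rm argmin}_{A\in\sym(p)}\big\{G(A)+\gamma\|A\|_F^2\big\}.
\]
The objective is strongly convex in $A$ and jointly continuous in $(A,Z)$. Its minimizer lies in the fixed compact set $\gamma\|A\|_F^2\le1$, since $G(0)\le1$. So $S$ is well defined and continuous. Uniqueness of the minimizer gives orthogonal equivariance and permutation invariance.

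\emph{Step 2: all active spaces lie near one $d$-dimensional space.}
Fix any $Z$, and list the active pairs in order of increasing $\beta_{s,H}$. Go through the list, and select a pair if its index set shares fewer than $g$ elements with that of each pair already selected.

We claim that the selected values of $s$ sum to at most $d$. Otherwise, some $m$ selected pairs $(s_i,H_i)$, with $2\le m\le d+1$, have $\sum_is_i\ge d+1$. Then $\sum_ih_{s_i}\ge n+(m-1)dg$. This follows from \eqref{eq:cover} if no $h_{s_i}$ equals $n$, and from $h_s\ge dg$ if one does. Since $m/2\le d$,
\[
\Big|\bigcup_iH_i\Big|\ge n+(m-1)dg-\binom m2(g-1)>n,
\]
which is impossible. Hence some $W\in\gr(d,p)$ contains all the selected spaces $E_{s,H}$.

Now let $(s,H)$ be active but not selected. There is a selected pair $(t,\widetilde H)$ with $\beta_{t,\widetilde H}\le\beta_{s,H}$, and a set $J\subset H\cap\widetilde H$ of size $g$. Let $F$ be a leading $s$-space of $C_J$. We have $\lambda_s(C_J)>\beta_{s,H}/\delta^2$, so Lemma~\ref{lem:compare}(a) gives $\Delta(F,E_{s,H})\le\delta$ and $\Delta(F,E_{t,\widetilde H})\le\delta$. As $\dim F=\dim E_{s,H}$, it follows that $\Delta(E_{s,H},W)\le2\delta$. Consequently, for all pairs,
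\begin{equation}\label{eq:near}
\|D_{s,H}-P_WD_{s,H}P_W\|\le4\delta=\gamma^3 .
\end{equation}

\emph{Step 3: the spectrum of $S=S(Z)$.}
From $D_{s,H}-A\preceq G(A)I_p$ and \eqref{eq:near}, we obtain
\begin{equation}\label{eq:compress}
G(P_WAP_W)\le G(A)+\gamma^3\qquad\text{for all }A\in\sym(p).
\end{equation}
Compare the objective at $S$ and at $P_WSP_W$, using
$\|S\|_F^2=\|P_WSP_W\|_F^2+\|S-P_WSP_W\|_F^2$.
This gives $\|S-P_WSP_W\|_F\le\gamma$. Thus $v'Sv\le\gamma$ for unit vectors $v\perp W$, and so $\lambda_{d+1}(S)\le\gamma$.

Next, \eqref{eq:compress} with $A=I_p$ gives $G(P_W)\le\gamma^3$. Comparing the objective at $S$ and at $P_W$ yields $G(S)\le\gamma^3+d\gamma\le(d+1)\gamma$. Therefore, if $\phi_{s,H}=1$, then
\begin{equation}\label{eq:dom}
P_{E_{s,H}}\preceq S+(d+1)\gamma I_p .
\end{equation}
Let $V$ be any leading $d$-space of $S$. For a unit vector $v\perp V$, \eqref{eq:dom} gives $\|P_{E_{s,H}}v\|^2\le(d+2)\gamma$. In other words,
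\begin{equation}\label{eq:inside}
\phi_{s,H}=1\quad\Longrightarrow\quad\Delta(E_{s,H},V)\le\eta/4 .
\end{equation}

\emph{Step 4: data satisfying \eqref{eq:sep}.}
If $Z$ agrees with $X$ on a set $H$ of size $h_s$, then $a_{s,H}\ge g\rho_s$ and $\beta_{s,H}\le n\lh_{s+1}$. Hence $\phi_{s,H}=1$.

First take $Z=X$ and $s=d$. By \eqref{eq:dom}, $\lambda_d(S)\ge1-(d+1)\gamma>\gamma\ge\lambda_{d+1}(S)$, so $U$ is unique. By Lemma~\ref{lem:compare}(a), $E_{d,H}$ is within $\delta$ of the ordinary PC subspace. By \eqref{eq:inside}, it is within $\eta/4$ of $U$. This proves (i).

If fewer than $nb_s-dg$ rows are replaced, then $Z$ agrees with $X$ on some $H$ of size $h_s$. The space $E_{s,H}$ is the same for both datasets. Applying \eqref{eq:inside} to each of them, and then Lemma~\ref{lem:compare}(b), proves (ii).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:char}}

\begin{lem}\label{lem:ell}
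Let $\tau\in(0,1)$ and $g=\lceil\tau n\rceil$. There is a $c_\tau>0$, depending only on $\tau$ and the law of one coordinate of $y$, such that an elliptical sample almost surely has $\rho_s\ge c_\tau\lambda_s$ for all $s$ and all large $n$.
\end{lem}

\begin{proof}
The law of $v'y$ is the same for all unit vectors $v$ and has no atom at zero. Choose $a>0$ with $\Pr(|v'y|\le a)<\tau/2$. Slabs form a Vapnik--Chervonenkis class, so their empirical probabilities converge uniformly, almost surely. Thus, for large $n$, every slab $\{|v'y|\le a\}$ contains at most $g/2$ of the points $y_i=\Sigma^{-1/2}x_i$. It follows that $X_J'X_J/g\succeq(a^2/2)\Sigma$ whenever $|J|=g$. Take $c_\tau=a^2/2$.
\end{proof}

\begin{proof}[Proof of the corollary]
A partition of $d+1$ has $m\le d+1$ parts, so $p\ge md$. By Theorem~\ref{thm:limit}, each of (ii) and (iii) implies (i).

Assume (i), and use Theorem~\ref{thm:attain} with $\eta=1/2$. For (ii), take $g=d$ and $n\ge d^2$. Let $Y\in\Rb^{n\times d}$ have all its $d\times d$ minors nonzero, and let
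$X=[\,Y\,\mathrm{diag}(t^d,t^{d-1},\dots,t),\ 0\,]$.
As $t\to\infty$ with $n$ fixed, $\rho_s$ is at least a constant times $t^{2(d+1-s)}$, while $n\lh_{s+1}+1=O(t^{2(d-s)})$. So \eqref{eq:sep} holds for large $t$, and then $\bp_s\ge b_s-d^2/n$.

For (iii), take $\tau'=\tau/d$, $g=\lceil\tau'n\rceil$ and $K=3/(\delta^2\tau'c_{\tau'})$. For large $n$ we have $d\le g\le n/d$, and Lemma~\ref{lem:ell} gives $\delta^2g\rho_s\ge3n\lambda_{s+1}$. Since $\lh_{s+1}\to\lambda_{s+1}>0$ almost surely, \eqref{eq:sep} holds eventually.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:max}}

The argument follows the characterization of minimal valid inequalities in integer programming by subadditivity and symmetry, which goes back to \citet{G69}.

\begin{proof}
Every member of $\Bc_d$ satisfies $b_s+b_{d+1-s}\le1$, so equality for all $s$ implies maximality.

Conversely, let $b$ be maximal and $\alpha_s=1-b_s$. For $a\in[0,1]^d$, define $a^*_s=\min\{\sum_ia_{t_i}:\sum_it_i\ge s\}$. Then $a^*$ is nondecreasing and $a^*\le a$. Moreover, $a^*$ satisfies \eqref{eq:cover} whenever $a$ does. Maximality gives $\alpha=\alpha^*$.

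Suppose $\alpha_s+\alpha_{d+1-s}=1+\xi$ with $\xi\in(0,1]$. Every list in \eqref{eq:cover} that contains $s$ has total at least $\alpha_s+\alpha^*_{d+1-s}=1+\xi$. Only lists with at most $d+1$ entries need to be checked, and $\alpha_s\ge1/(d+1)$. So lowering $\alpha_s$ by $\xi/(d+1)$ produces a vector $a\in[0,1]^d$ that still satisfies \eqref{eq:cover}. The vector with entries $1-a^*_t$ lies in $\Bc_d$, dominates $b$, and differs from it. This is a contradiction.
\end{proof}

\subsection{Technical details in Section~\ref{sec:winsor}}

\subsubsection{Proof of Theorem~\ref{thm:wpca}}

\begin{proof}
By rescaling, we may assume $r=1$. Let $k=d+1-s$.

(i) Let $\varepsilon=\bp_s$. Winsorized rows lie in a compact ball, and a limit of leading $d$-spaces is a leading $d$-space of the limit matrix. So the supremum in Definition~\ref{def:profile} is attained, at some $Z$ and $V$. Write $S=S^{(1)}(X)$ and
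\[
\widetilde S=S^{(1)}(Z)=S-R+N,
\]
where $R$ and $N$ are the contributions of the removed and the new rows. Both are positive semidefinite, with trace at most $\varepsilon$.

Since $k$ principal angles equal $\pi/2$, there are $k$-dimensional spaces $E\subset U\cap V^\perp$ and $F\subset V\cap U^\perp$. Let $\nu=\lambda_d(\widetilde S)$. As quadratic forms, $\widetilde S\preceq\nu I_p$ on $E$ and $\widetilde S\succeq\nu I_p$ on $F$. Hence
\[
S-\nu I_p\preceq R\quad\text{on }E,\qquad\nu I_p-S\preceq N\quad\text{on }F .
\]
By interlacing, the ordered eigenvalues of $S$ compressed to $E\subset U$ are at least $\mu_s,\dots,\mu_d$. Those of $S$ compressed to $F\subset U^\perp$ are at most $\mu_{d+1},\dots,\mu_{d+k}$. Summing positive eigenvalues gives
\[
\sum_{j=s}^d(\mu_j-\nu)_+\le\tr R\le\varepsilon,\qquad\sum_{j=d+1}^{d+k}(\nu-\mu_j)_+\le\tr N\le\varepsilon .
\]
Thus $\varepsilon\ge\omega_s$.

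For sharpness, let $X$ have $n_j=n\mu_j$ rows equal to $e_j$, with all other rows zero. The two sums defining $\omega_s$ are continuous in $\nu$ and monotone in opposite directions. They cross at some $\nu\in[0,\mu_s]$, where both equal $\omega_s$. Put $q=\lfloor n\nu\rfloor$ and $l=\sum_{j=s}^d(n_j-q)_+$. Then
\[
\sum_{j=d+1}^{d+k}(q-n_j)_+\le n\omega_s\le l\le n\omega_s+k .
\]
Remove $l$ rows so that the count at $e_j$ becomes $\min(n_j,q)$ for $s\le j\le d$. Use them to raise the count at $e_j$ to $\max(n_j,q)$ for $d<j\le d+k$, and set any that are left to zero. Now the span of $e_1,\dots,e_{s-1},e_{d+1},\dots,e_{d+k}$ is a leading $d$-space, and its $s$th angle to $U$ is $\pi/2$.

(ii) At a minimizing $\nu$ for $s=1$,
\[
\frac{\omega_1}{d_1}\ge\frac1{d_1}\sum_{j=1}^{d_1}\mu_j-\nu,\qquad\frac{\omega_1}{d_2}\ge\nu-\frac1{d_2}\sum_{j=1}^{d_2}\mu_{d+j}.
\]
Adding these proves \eqref{eq:explicit}. Under the eigenvalue condition, $d_1=1$ and $d_2=d$ give $(d+1)n\,\sbp>dn-1$. As $n\,\sbp$ is an integer, $n\,\sbp\ge\lceil dn/(d+1)\rceil$. The reverse inequality is \eqref{eq:ceiling}.

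(iii) Let $l=\lceil n/(d+1)\rceil$. Keep any $n-l$ rows, and let $C$ be the sum of $x_i^{(1)}x_i^{(1)\prime}$ over them, with ordered eigenvectors $v_1,\dots,v_p$. Then $\lambda_d(C)\le(n-l)/d\le l$. Replace each of the other $l$ rows by
\[
\big\{(\lambda_d(C)-\lambda_{d+1}(C))/l\big\}^{1/2}v_{d+1},
\]
which has norm at most one. The $d$th and $(d+1)$st eigenvalues now coincide. So every $d$-dimensional space between $\mathrm{span}(v_1,\dots,v_{d-1})$ and $\mathrm{span}(v_1,\dots,v_{d+1})$ is leading. The latter span contains a nonzero vector orthogonal to $U$. One of these leading spaces contains that vector, and for it $\theta_d=\pi/2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:iter}}

\begin{proof}
\emph{Step 1: monotonicity.}
For an index set $H$ and a positive definite $A$, let
\[
w_i(A)=\frac{c}{\max(c,z_i'A^{-1}z_i)},\qquad\Psi_H(A)=\kappa I_p+\frac1n\sum_{i\in H}w_i(A)z_iz_i' .
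\]
The matrix $\Psi_H(A)$ is continuous in $(A,Z)$, increases with $A$ and with $H$, and lies between $\kappa I_p$ and $\kappa I_p+Z'Z/n$. So the iterates started at $\kappa I_p$ increase to a fixed point $S_H$, and $S_H$ increases with $H$.

The fixed point is unique. Indeed, let $A$ and $B$ be fixed points, and suppose that the least $t$ with $A\preceq tB$ exceeds one. Since $w_i(tB)\le tw_i(B)$,
\[
A=\Psi_H(A)\preceq\Psi_H(tB)\preceq tB-(t-1)\kappa I_p ,
\]
which contradicts the minimality of $t$. Thus $A\preceq B$, and by symmetry $A=B$. Uniqueness and the bounds above imply that $S(Z)=S_{\{1,\dots,n\}}$ is continuous and equivariant.

\emph{Step 2: at most $d$ eigenvalues are large.}
Multiplying \eqref{eq:iter} by $S^{-1}$ and taking traces gives
\[
\sum_{j=1}^p\Big(1-\frac\kappa{\lambda_j(S)}\Big)=\frac1n\sum_{i=1}^n\min(c,z_i'S^{-1}z_i)\le c .
\]
The terms on the left are nonnegative and nonincreasing in $j$. Hence, for every $Z$,
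\begin{equation}\label{eq:upper}
\lambda_{d+1}(S(Z))\le\frac{(d+1)\kappa}{d+1-c}=\frac{\eta^2M\kappa}4 .
\end{equation}

\emph{Step 3: the clean rows force $s$ large eigenvalues.}
Let $Z$ agree with $X$ on a set $H$ with $|H|>n(1-\varepsilon_s)$. We claim that $\lambda_s(S_H)>M\kappa$. Suppose not, and let $E$ be a leading $(s-1)$-space of $S_H$, with $E=\{0\}$ if $s=1$. Then $S_H^{-1}\succeq(I_p-P_E)/(M\kappa)$.

Fewer than $g$ rows of $X$ have $\|(I_p-P_E)x_i\|^2<\rho_s$. Indeed, a set $J$ of $g$ such rows would have $\lambda_s(X_J'X_J)<g\rho_s$, contrary to \eqref{eq:rho}. Let $H_0$ be $H$ with these rows deleted. For $i\in H_0$,
\[
x_i'S_H^{-1}x_i\ge\frac{\rho_s}{M\kappa}\ge c,\qquad\text{so}\qquad w_i(S_H)=\frac{c}{x_i'S_H^{-1}x_i}\le\frac{cM\kappa}{\rho_s}.
\]
Let $B=n^{-1}\sum_{i\in H_0}w_i(S_H)x_ix_i'$. Then $S_H\succeq\kappa I_p+B$ and $\lambda_j(B)\le cM\kappa\lh_j/\rho_s$. Consequently,
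\[
\frac{c(|H|-g)}n\le\frac{c|H_0|}n=\tr(S_H^{-1}B)\le\sum_{j=1}^p\frac{\lambda_j(B)}{\kappa+\lambda_j(B)}\le s+\frac{cMT_s}{\rho_s}.
\]
This says that $|H|\le n(1-\varepsilon_s)$, a contradiction.

\emph{Step 4: the angles.}
The matrix $S_H$ is the same for $X$ and $Z$, and Step 1 gives $S_H\preceq S(X)$ and $S_H\preceq S(Z)$. Let $F$ be a leading $s$-space of $S_H$. By Step 3, \eqref{eq:upper} and Lemma~\ref{lem:compare}(a), both $\Delta(F,U)$ and $\Delta(F,V)$ are at most $\eta/2$. Lemma~\ref{lem:compare}(b) now gives $\sin\theta_s(V,U)\le\eta$.

Finally, if $\varepsilon_d>0$, then Step 3 applies with $Z=X$, $s=d$ and $H=\{1,\dots,n\}$. It shows that $\lambda_d(S(X))>M\kappa>\lambda_{d+1}(S(X))$, so $U$ is unique.
\end{proof}

\end{document}
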